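# Controllability is necessary and sufficient for polynomial-rate local identification of smooth stable state-space systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the recovery of the static characteristic of a nonlinear system, and of its response to other prescribed signals, from $M$ measurements taken under random input. The system has scalar input and output, finite order $n$ and smoothness $\beta>1$, and it forgets its initial state exponentially. Its structure is unknown and its state is not measured. The input is i.i.d., with a density bounded above and below on an interval, and the output noise is sub-Gaussian. We prove a dichotomy for the class of all such systems, with sufficiently large fixed bounds, that have a given linearization $(A,B)$ at an operating point. If $(A,B)$ is controllable, the responses to all signals staying near that point can be estimated with error $O(M^{-\chi})$. The exponent depends only on $n$ and $\beta$, and tends to $1/2$ as $\beta\to\infty$. Observability is not required. If $(A,B)$ is not controllable, the minimax error is $\exp(-\Theta(\sqrt{\log M}))$, and this also holds for the static characteristic alone when some uncontrollable eigenvalue is positive. The estimate is defined by exhaustive search and is not claimed to be computationally efficient.

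**Keywords:** nonparametric identification, static characteristic, block-oriented systems, hidden state, controllability, minimax rate.

## 1. INTRODUCTION

The static characteristic $\mu(x)$ of a plant is the level at which its output settles when the input is held at $x$. In a passive experiment the input is never held, so $\mu$ must be inferred from transients. Mzyk [2007, 2010] does this by averaging the outputs recorded when the recent inputs happen to lie near $x$. One formula then serves Wiener, Hammerstein and Wiener-Hammerstein systems, with non-Gaussian input and a non-invertible nonlinearity. The price is the rate. For IIR dynamics the error bound in Mzyk [2010] has order $\exp(-c(\log M)^{1-w})$ with $1/2<w<1$, which is slower than any power of $M$. Polynomial rates have been obtained for particular block structures (Pawlak, et al. [2007], Greblicki and Pawlak [2008], Mzyk and Wachel [2017]). We ask when they are possible without any knowledge of the structure.

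The general results known to us do not settle this. Regression on an infinite-dimensional covariate admits no polynomial pointwise rate over full smoothness classes (Mas [2012]). Least squares bounds for dynamic systems (Ziemann, et al. [2022], Ziemann and Tu [2022]) control an error averaged over the training distribution, under which a constant signal has probability zero. Off-policy evaluation with a hidden state has polynomial rates (Hu and Wager [2023]), but it needs the target action to have positive probability at each step. Results on universal inputs (Sussmann [1979]) and on excitation by i.i.d. inputs (Musavi, et al. [2026]) rely on analyticity.

The contribution of the paper is as follows.

- In Section 3 we prove a transfer inequality. If two smooth stable systems differ by $\eta$ in mean under random input, they differ by at most $C\eta^\theta$ on every interior signal along which both are uniformly controllable in $n$ steps. The exponent $\theta$ depends only on $n$ and $\beta$, and tends to $1$ as $\beta\to\infty$.
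- In Section 4 we deduce that the static characteristic can be estimated at controllable operating points with error $O(M^{-\chi})$, where
$$\chi=\Big(\frac{\beta-1}{\beta+2n}\Big)^2\frac{\beta}{2\beta+n+1}.\tag{1}$$
The forgetting rate need not be known. The need to know it was the main limitation noted in Mzyk [2010].
- In Section 5 we prove the converse. Without controllability, the best error on signals near the operating point is $\exp(-\Theta(\sqrt{\log M}))$, the limiting case $w=1/2$ of Mzyk's bound.
- In Section 6 we apply both results to cascades with rational filters.

## 2. STATEMENT OF THE PROBLEM

We consider the system
$$s_{k+1}=f(s_k,u_k),\qquad y_k=g(s_k,u_k)+z_k,$$
running since the infinite past, with $s_k\in\mathbb R^n$ and $u_k\in I=[-1,1]$. The functions $f$ and $g$ are unknown, and only $\{(u_k,y_k)\}_{k=1}^M$ is measured.

### 2.1 Assumptions

**(A1)** The input is i.i.d., with an unknown density $\vartheta$ such that $\varepsilon\le\vartheta\le1/\varepsilon$ on $I$.

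**(A2)** The noise is independent of the input, and $E\exp(\sum t_kz_k)\le\exp(\sigma^2\sum t_k^2/2)$ for all finite real sequences $\{t_k\}$.

**(A3)** For some $\beta>1$, the first partial derivatives of $f$ and $g$ have $C^{\beta-1}(\mathbb R^n\times I)$ norm at most $L$. Also $|f(0,0)|,|g(0,0)|\le L$.

**(A4)** Any two trajectories with the same input satisfy $|s_k-s_k'|\le L\lambda^k|s_0-s_0'|$, where $0<\lambda<1$.

For an integer $m$ and $0<\alpha\le1$, the $C^{m+\alpha}$ norm bounds the derivatives up to order $m$ and the $\alpha$-Hölder constants of those of order $m$.

A *word* is a finite sequence of letters from $I$. A *signal* is a left-infinite sequence $p=\cdots p_3p_2p_1$, in which $p_1$ is the latest letter. Juxtaposition denotes concatenation. We write $f(s,w)$ for the state reached from $s$ under the word $w$, and $g(s,wa)=g(f(s,w),a)$. By (A4) we can define
$$s(p)=\lim_{k\to\infty}f(0,p_k\cdots p_1),\qquad F(pa)=g(s(p),a).$$
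Then $y_k=F(\cdots u_{k-1}u_k)+z_k$, and the static characteristic is $\mu(x)=F(\cdots xxx)$. Both $s$ and $F$ are bounded. Changing one letter at a time gives
$$|s(p)-s(p')|+|F(p)-F(p')|\le C\,d(p,p'),\qquad d(p,p')=\sum_{i\ge1}\lambda^{i-1}|p_i-p_i'|.\tag{2}$$

Let $0<\kappa<1$. A pair $(s,v)\in\mathbb R^n\times I^n$ is *$\kappa$-regular* if $\max_i|v_i|\le1-\kappa$ and the least singular value of $\partial_vf(s,v)$ is at least $\kappa$. A signal $p$ is *$\kappa$-regular* if $(s(p'),v)$ is $\kappa$-regular whenever $p=p'vw$ with $v\in I^n$ and $w$ a possibly empty word.

The positive constants $C,c$ may depend on $n,\beta,L,\lambda,\varepsilon,\sigma,\kappa$ and on the exponent under discussion. They never depend on the system, on the length of a word, or on $M$.

### 2.2 Comments to assumptions

1) Let $A=\partial_sf$ and $B=\partial_uf$, evaluated at the equilibrium that corresponds to $x\in(-1,1)$. For the constant signal $x$ we have $\partial_vf=[A^{n-1}B,\dots,AB,B]$. This signal is therefore regular for some $\kappa$ exactly when $(A,B)$ is controllable.

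2) Nothing except smoothness is required of $g$. It may have flat parts or depend arbitrarily weakly on some states, so $f$ is in general not identifiable. The noise may be coloured.

3) It is classical that controllability lets a random input spread the state over an open set (Meyn and Tweedie [1993], Ch. 7). This does not solve our problem. The error of a model depends on the joint state of the plant and the model, and their parallel connection is uncontrollable whenever they have the same linearization.

## 3. BACKGROUND OF THE APPROACH

To compare two systems, we vary the past input while steering the first system to a fixed state. Their difference then changes only through the sensitivity of the second system to its state. The main task is to show that a sensitivity which is small for random future inputs is small for every regular future input.

### 3.1 Elementary facts

**Proposition 1.**

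(i) *As functions of at most $2n+1$ letters, with the others frozen, $s$ and $F$ have $C^\beta$ norm at most $C$, wherever these letters stand.*

(ii) *There is $\rho_0\in(0,\kappa/4]$ with the following property. Let $(s^0,v^0)$ be $\kappa/4$-regular and $s^1=f(s^0,v^0)$. Then there is a steering map $V(s,s')\in I^n$, defined for $|s-s^0|,|s'-s^1|\le\rho_0$, such that*
$$f(s,V(s,s'))=s',\qquad V(s^0,s^1)=v^0,\qquad\|V\|_{C^\beta}\le C.$$
*If $(s^0,v^0)$ is $\kappa/2$-regular, all the pairs $(s,V(s,s'))$ are $\kappa/4$-regular.*

(iii) *If $\|\phi\|_{C^\beta(I^m)}\le C$, then*
$$\|\phi\|_\infty\le C\|\phi\|_{L^1}^{\beta/(\beta+m)},\qquad\|\nabla\phi\|_\infty\le C\|\phi\|_{L^1}^{(\beta-1)/(\beta+m)}.$$

**Proof.** (i) Fix the input. By (A4), a product of $k$ consecutive Jacobians $J_i=\partial_sf(s_i,u_i)$ has norm at most $L\lambda^k$. Let $X_k$ be a derivative of $s_k$ with respect to $s_0$ of order at least two, or a Hölder quotient of the highest derivative. Then $X_{k+1}=J_kX_k+R_k$ and $X_0=0$. The chain rule and induction on the order give $|R_k|\le C\lambda^{(1+c)k}$, so $|X_k|\le C\lambda^k$. Thus $\partial_sf(\cdot,w)$ is bounded in $C^{\beta-1}$ uniformly in $w$. The functions in (i) are compositions of boundedly many maps $f(\cdot,w)$, $f$ and $g$.

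(ii) This is the implicit function theorem. It applies uniformly because the derivative of $(s,v)\mapsto f(s,v)$ is bounded in $C^{\beta-1}$ and $\|(\partial_vf(s^0,v^0))^{-1}\|\le4/\kappa$.

(iii) Compare $\phi$ with its Taylor polynomial on a cube of side $h\le1$. Equivalence of norms on polynomials gives $|\phi|+h|\nabla\phi|\le C(h^{-m}\|\phi\|_{L^1}+h^\beta)$. Now optimize $h$. ■

### 3.2 Sensitivity along short words

Fix a state $s_0$ of the form $s(p)$ and a vector $e$ with $|e|\le1$. A *word with $k$ blocks* is $w=v_1\cdots v_ka$, where $v_j\in I^n$ and $a\in I$. Its *states* are $s_j=f(s_{j-1},v_j)$, $j=1,\dots,k$. It is *$\kappa$-regular* if $|a|\le1-\kappa$ and all pairs $(s_{j-1},v_j)$ are $\kappa$-regular. We define the sensitivity and its mean size by
$$\Psi(w)=\partial_sg(s_0,w)\,e,\qquad\|\Psi\|=\sum_{k\ge0}2^{-k}E|\Psi(u_0u_1\cdots u_{kn})|.$$
By (A4), a word with $k$ blocks satisfies
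$$|\Psi(w)|\le C\lambda^k.\tag{3}$$

Near a $\kappa/4$-regular word we use the states and the last letter as coordinates: $\xi_j=s_j$ for $j\le k$, and $\xi_{k+1}=a$. By Proposition 1(ii), $\xi_1,\dots,\xi_{k+1}$ range independently over balls of radius $\rho_0$, with $v_j=V_j(\xi_{j-1},\xi_j)$. The chain rule gives
$$\Psi=A_{k+1}(\xi_k,\xi_{k+1})\,A_k(\xi_{k-1},\xi_k)\cdots A_1(\xi_0,\xi_1)\,e,$$
where $A_j=\partial_sf(\xi_{j-1},v_j)$ for $j\le k$, and $A_{k+1}=\partial_sg(\xi_k,\xi_{k+1})$. Every factor is bounded in $C^{\beta-1}$.

Let $m_j$ be signed measures on these balls, of total variation at most $C$, such that $|\int\phi\,dm_j|\le Ct_j\|\phi\|_{C^{\beta-1}}$ for all $\phi$. Then
$$\Big|\int\Psi\,dm_1\cdots dm_{k+1}\Big|\le C^{k+1}\prod_jt_j^{1/2}.\tag{4}$$
Indeed, $\xi_j$ occurs only in $A_{j+1}A_j$ (only in $A_{k+1}$ if $j=k+1$), and these groups of factors are disjoint for odd $j$. Integrating first over the odd variables gives the bound $C^{k+1}\prod_{j\text{ odd}}t_j$. The same holds for the even variables, and (4) is the geometric mean of the two bounds.

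Put $\gamma_*=(\beta-1)/(\beta+2n-1)$. The next proof uses the tensor-product telescoping of Smolyak [1963].

**Proposition 2.** *Let $0<\gamma<\gamma_*$. Every $\kappa/4$-regular word with $k$ blocks satisfies $|\Psi(w)|\le C^{k+1}\|\Psi\|^\gamma$.*

**Proof.** In dimensions $n$ and $1$, take a bounded kernel supported in the unit ball, with integral one and with vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Let $K_{j,l}$ be this kernel rescaled to radius $\rho_02^{-l}$ and centred at the $j$th coordinate of $w$. Put $D_{j,0}=K_{j,0}$ and $D_{j,l}=K_{j,l}-K_{j,l-1}$ for $l\ge1$. For a multi-index $\mathbf l=(l_1,\dots,l_{k+1})$ with sum $|\mathbf l|$, let
$$\Psi_{\mathbf l}=\int\Psi\prod_jD_{j,l_j}(\xi_j)\,d\xi.$$

The map $\xi\mapsto w$ is injective, and $\partial\xi/\partial w$ is block triangular with bounded diagonal blocks. Hence (A1) gives $\int|\Psi|\,d\xi\le C^{k+1}\|\Psi\|$, and so
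$$|\Psi_{\mathbf l}|\le C^{k+1}2^{n|\mathbf l|}\|\Psi\|.$$
By Taylor's formula, (4) applies with $t_j=2^{-(\beta-1)l_j}$, so also
$$|\Psi_{\mathbf l}|\le C^{k+1}2^{-(\beta-1)|\mathbf l|/2}.$$
The geometric mean with weights $\gamma$ and $1-\gamma$ yields $|\Psi_{\mathbf l}|\le C^{k+1}2^{-c|\mathbf l|}\|\Psi\|^\gamma$, where $c=(1-\gamma)(\beta-1)/2-n\gamma>0$. By continuity, $\Psi(w)=\sum_{\mathbf l}\Psi_{\mathbf l}$. Summing the $k+1$ geometric series ends the proof. ■

### 3.3 Sensitivity along long words

We now remove the factor $C^k$. Step 2 below is a quantitative version of the finite Hankel rank argument for weighted automata (Schützenberger [1961], Carlyle and Paz [1971]). Step 1 makes it applicable to a continuous state space.

**Proposition 3.** *Let $0<\gamma<\gamma_*$. Every $\kappa/2$-regular word, with any number of blocks, satisfies $|\Psi(w)|\le C\|\Psi\|^\gamma$.*

**Proof.** We show that for each $\nu\in(0,1)$ there is $T_0\ge1$ with the following property.

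(S) *If $T\ge T_0$ and some $\kappa/2$-regular word has $|\Psi|\ge e^{-T}$, then some $\kappa/4$-regular word with at most $\nu T$ blocks has $|\Psi|\ge e^{-(1+\nu)T}$.*

To see that this suffices, let $\Psi(w)\ne0$, $\gamma<\gamma'<\gamma_*$ and $T=\max(T_0,-\log|\Psi(w)|)$. Then (S) and Proposition 2 give
$$e^{-(1+\nu)T}\le C^{\nu T+1}\|\Psi\|^{\gamma'},$$
with $C\ge1$ independent of $\nu$. Choose $\nu$ so that $1+\nu+\nu\log C\le\gamma'/\gamma$. It follows that $e^{-T}\le C\|\Psi\|^\gamma$, while $|\Psi(w)|\le Ce^{T_0}e^{-T}$ by (3).

*Step 1: moving most states to a lattice.* Let $w$ be $\kappa/2$-regular with $k$ blocks and $|\Psi(w)|\ge e^{-T}$. By (3), $k\le C_1T$. Put $\omega=8/\nu$, and choose $\tau\in(0,1)$ such that
$$\tau\log(1/\tau)+2C_1\tau+\omega\tau\le\nu/2.$$
Let $s_j'$ be a point of the lattice $h\mathbb Z^n$ nearest to $s_j$, where $h\le\rho_0/\sqrt n$.

In the coordinates $\xi$, write each point mass $\delta_{s_j}$ as $\delta_{s_j'}+(\delta_{s_j}-\delta_{s_j'})$ and expand the product. This gives $\Psi(w)=\sum_J\Delta_J$, where $J\subset\{1,\dots,k\}$ is the set of positions at which the difference is taken. By (4),
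$$|\Delta_J|\le C^{k+1}h^{\alpha|J|/2},\qquad\alpha=\min(1,\beta-1).$$
The terms with $|J|>\tau T$ contribute at most $(2C)^{C_1T+1}h^{\alpha\tau T/2}$. We fix $h$, independently of $T\ge1$, so that this is at most $e^{-T}/2$.

Each remaining $\Delta_J$ is a signed sum of $2^{|J|}$ values of $\Psi$. They are taken at $\kappa/4$-regular words with at most $\tau T$ states off the lattice. The total number of these values is at most
$$\tau^{-\tau T}\sum_J(2\tau)^{|J|}=\tau^{-\tau T}(1+2\tau)^k.$$

For any word $w'$, let $b(w')$ be the number of its states off the lattice, and put $\Phi(w')=e^{-\omega b(w')}\Psi(w')$. Let $W_m$ be the supremum of $|\Phi|$ over the $\kappa/4$-regular words with at most $m$ blocks, and let $W=W_\infty$. By the count above and the choice of $\tau$,
$$W\ge\tfrac12e^{-(1+\nu/2)T}.\tag{5}$$
Together with (3), this shows that $W=W_{C_2T}$ for a constant $C_2$.

*Step 2: cutting out loops.* All states lie in a fixed ball about the origin. Let $N_0$ be the number of lattice points in it, and let $q=1/(4nN_0)$. We claim that for each $c_0\in(0,1]$, all sufficiently large $T$ and all $m\ge\nu T$,
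$$W_m\ge c_0W\quad\Longrightarrow\quad W_{(1-q)m}\ge\frac{(c_0/2)^{n+1}}{(n+1)!}\,W.\tag{6}$$

Take a $\kappa/4$-regular word $w$ with $k\le m$ blocks and $|\Phi(w)|\ge c_0W/2$. We may assume $k>(1-q)m\ge3m/4$, since otherwise (6) is immediate. By (3) and (5), $\omega b(w)\le2T$ for large $T$, so $b(w)\le m/4$. Thus at least $m/2$ states are on the lattice, and one lattice point is visited at least $m/(2N_0)$ times. For large $T$ we can select visits $t_0<\dots<t_n$ to this point that are at least $qm$ apart.

Let $w^{ij}$ consist of the first $t_j$ blocks of $w$, followed by the part of $w$ after block $t_i$. The two parts meet at the same state, so $w^{ij}$ is $\kappa/4$-regular. By the chain rule and the additivity of $b$, the number $\Phi(w^{ij})$ is the product of a row in $\mathbb R^n$ depending only on $i$ and a column depending only on $j$. Therefore
$$\det\big[\Phi(w^{ij})\big]_{i,j=0}^n=0.$$
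The diagonal entries equal $\Phi(w)$, and all entries are at most $W$ in modulus. Every permutation other than the identity uses an entry with $j<i$. The corresponding word has at most $(1-q)m$ blocks. Hence
$$(c_0W/2)^{n+1}\le(n+1)!\,W^n\,W_{(1-q)m},$$
which proves (6).

Start with $m=C_2T$ and $c_0=1$, and apply (6) until $m\le\nu T$. The number of applications does not depend on $T$. So $W_{\nu T}\ge c_1W$ with $c_1>0$ independent of $T$. Since $|\Psi|\ge|\Phi|$, inequality (5) gives (S). ■

### 3.4 The transfer inequality

Let $U$ be a random signal with i.i.d. letters of density $\vartheta$.

**Theorem 4.** *Let two systems of order $n$, with responses $F$ and $\tilde F$, satisfy (A3) and (A4), and let (A1) hold. For every*
$$0<\theta<\theta_*=\frac{(\beta-1)^2}{(\beta+2n)^2-1}$$
*and every signal $\bar p$ that is $\kappa$-regular for both systems,*
$$|F(\bar p)-\tilde F(\bar p)|\le C\big(E|F(U)-\tilde F(U)|\big)^\theta.$$

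**Proof.** Put $G=F-\tilde F$. Since $G$ is bounded, it suffices to prove $|G(\bar p)|\le C\eta^\theta$ for every $\eta\in(0,1/2]$ with $E|G(U)|\le\eta$. Write $\theta=\theta_0\gamma$, where $\theta_0=(\beta-1)/(\beta+2n+1)$ and $\gamma<\gamma_*$. A tilde marks objects of the second system.

*Step 1: steering.* Split the signal into blocks as $\bar p=\cdots v_2v_1a$. Put $w_j=v_j\cdots v_1a$, and define $\bar p^{\,j}$ by $\bar p=\bar p^{\,j}w_j$. For $j\ge0$ let
$$\mathcal N_j=\{p:\ d(p,\bar p^{\,j+1})\le\rho\},$$
where $\rho$ is a small constant. Apply Proposition 1(ii) to the first system at the pair $(s(\bar p^{\,j+1}),v_{j+1})$. For $p\in\mathcal N_j$ it gives a block $S_j(p)=V(s(p),s(\bar p^{\,j}))$ such that
$$s(pS_j(p))=s(\bar p^{\,j}),\qquad d(pS_j(p),\bar p^{\,j})\le C\,d(p,\bar p^{\,j+1}).\tag{7}$$
By (2), (7) and (A4), we may take $\rho$ so small that $w_j$ is $\kappa/2$-regular for the second system started at $\tilde s(pS_j(p))$.

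Define $\Gamma_j(p)=G(pS_j(p)w_j)$. These functions are uniformly Lipschitz in $d$, and by (2),
$$|\Gamma_j(p)-G(\bar p)|\le C\lambda^j.\tag{8}$$
If $j\ge1$ and $pS_j(p)\in\mathcal N_{j-1}$, then $S_{j-1}(pS_j(p))=v_j$ by (7). Consequently
$$\Gamma_j(p)=\Gamma_{j-1}(pS_j(p)).\tag{9}$$

*Step 2: the effect of one letter.* Fix $i\ge1$ and $p\in\mathcal N_j$. For a word $w$, let $\phi_w$ be $G(pvw)$ regarded as a function of $v\in I^n$ and of the letters $p_1,\dots,p_n,p_i$. There are at most $2n+1$ variables. Put
$$Z_i(p)=\sum_{k\ge0}2^{-k}E\,\|\phi_{u_0\cdots u_{kn}}\|_{L^1}.$$
This quantity does not depend on $p_1,\dots,p_n,p_i$. By (A1), $EZ_i(U)\le C\eta$.

By (7), $F(pS_j(p)w)$ does not depend on $p$. Hence
$$\frac{\partial}{\partial p_i}\,G(pS_j(p)w)=-\Psi(w),$$
where $\Psi$ is the sensitivity of the second system at the state $\tilde s(pS_j(p))$, in the direction $e=\partial\tilde s(pS_j(p))/\partial p_i$. We have $|e|\le C$, and the chain rule gives $|\Psi(w)|\le C\|\nabla\phi_w\|_\infty$. Proposition 1(i), (iii) and Jensen's inequality then yield $\|\Psi\|\le CZ_i(p)^{\theta_0}$. After rescaling $e$, Proposition 3 applied to $w_j$ gives
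$$|\partial\Gamma_j(p)/\partial p_i|\le CZ_i(p)^\theta.\tag{10}$$

*Step 3: comparing consecutive times.* Let $P_0,P_1,\dots$ be independent random signals. The law of $P_j$ is that of $U$, conditioned on its last $N$ letters being within $\rho_1$ of those of $\bar p^{\,j+1}$. For $j\ge1$ put $P_j'=P_jS_j(P_j)$. By (7), the constants $N$ and $\rho_1$ can be chosen so that always
$$d(P_j,\bar p^{\,j+1})\le\rho/2,\qquad d(P_j',\bar p^{\,j})\le\rho/2.$$
Then every signal whose letters lie between the corresponding letters of $P_j'$ and $P_{j-1}$ belongs to $\mathcal N_{j-1}$.

Let $H_i$ take its letters $1,\dots,i$ from $P_{j-1}$ and its other letters from $P_j'$. The letters of $H_i$ with index above $n$ are independent. At most $N$ of them have a conditioned law, with density at most $\vartheta/(\varepsilon\rho_1)$, and the others have density $\vartheta$. Therefore $EZ_i(H_i)\le C\eta$. Since $Z_i$ is constant on the segment from $H_{i-1}$ to $H_i$, (10) and Jensen's inequality give
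$$E|\Gamma_{j-1}(H_i)-\Gamma_{j-1}(H_{i-1})|\le C\eta^\theta.$$
Let $K=\lceil\log\eta/\log\lambda\rceil$. We have $H_0=P_j'$ and $d(H_K,P_{j-1})\le C\eta$. Summing over $i\le K$ and using (9), we obtain
$$|E\Gamma_j(P_j)-E\Gamma_{j-1}(P_{j-1})|\le CK\eta^\theta.\tag{11}$$

*Step 4: conclusion.* We have $|\Gamma_0(p)|\le\sup_{v,a}|G(pva)|$. Proposition 1(iii) with $m=n+1$ and Jensen's inequality give
$$E|\Gamma_0(P_0)|\le C\eta^{\beta/(\beta+n+1)}\le C\eta^\theta.$$
Add (11) over $j=1,\dots,K$ and use (8) with $j=K$. The result is $|G(\bar p)|\le CK^2\eta^\theta$. This holds for every $\theta<\theta_*$, so the logarithmic factor $K^2$ can be dropped. ■

## 4. ESTIMATION OF THE STATIC CHARACTERISTIC

### 4.1 The estimate

Let $\mathcal S$ be any family of systems of order $n$ satisfying (A3) and (A4), and suppose that it contains the true one. Put
$$\delta=\Big(\frac{\log M}{M}\Big)^{\beta/(2\beta+n+1)}.$$
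Let $\mathcal F_M$ be a smallest set of responses of systems in $\mathcal S$ that approximates every such response within $\delta$ in the supremum norm.

Let $m=\lceil\log M/\log(1/\lambda)\rceil$ and $M'=\lfloor M/m\rfloor$. From the data form the independent signals $X_l=\cdots00\,u_{(l-1)m+1}\cdots u_{lm}$. We use the standard least squares estimate over a net,
$$\hat F_M=\arg\min_{\tilde F\in\mathcal F_M}\sum_{l=1}^{M'}\big(y_{lm}-\tilde F(X_l)\big)^2,\qquad\hat\mu_M(x)=\hat F_M(\cdots xxx).\tag{12}$$

### 4.2 Limit properties

**Theorem 5.** *Assume (A1)–(A4).*

(a) *If all signals in a set $\mathcal U$ are $\kappa$-regular for all systems in $\mathcal S$, then, with $\chi$ as in (1),*
$$E\sup_{p\in\mathcal U}|\hat F_M(p)-F(p)|\le CM^{-\chi}.$$

(b) *Without any regularity assumption,*
$$E\sup_p|\hat F_M(p)-F(p)|\le C\exp(-c\sqrt{\log M}).$$

**Proof.** Replace $f$ by $\tilde f$ one time step after another and use (A4). This gives
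$$\|F-\tilde F\|_\infty\le C\sup\big(|f-\tilde f|+|g-\tilde g|\big),$$
where the supremum is over a fixed cube of states and over $I$. A $C^\beta$ ball on a box in $\mathbb R^{n+1}$ has $\delta$-entropy $O(\delta^{-(n+1)/\beta})$ in the supremum norm (Kolmogorov and Tikhomirov [1961]). Hence $\log(M|\mathcal F_M|)/M'\le C\delta^2$.

For $D=\tilde F-F$, put $\|D\|_M^2=\frac1{M'}\sum_lD(X_l)^2$. Apply (A2) conditionally on the input, Bernstein's inequality to the bounded variables $D(X_l)^2$, and a union bound. With probability at least $1-C/M$, all $\tilde F\in\mathcal F_M$ satisfy
$$\Big|\frac2{M'}\sum_lz_{lm}D(X_l)\Big|\le\tfrac12\|D\|_M^2+C\delta^2,\qquad ED(X_1)^2\le2\|D\|_M^2+C\delta^2.$$
By (2), $y_{lm}=F(X_l)+z_{lm}+O(1/M)$. Compare the criterion (12) at $\hat F_M$ with its value at the element of $\mathcal F_M$ nearest to $F$. For $G=\hat F_M-F$ this gives $\|G\|_M^2\le C\delta^2$. Therefore, on the same event,
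$$E_U|G(U)|\le C\delta,\tag{13}$$
where $U$ is independent of the data. The complementary event contributes $O(1/M)$ to the risk.

(a) By Theorem 4 and (13), the risk is at most $C\delta^\theta$ for each $\theta<\theta_*$. Since $\theta_*>(\beta-1)^2/(\beta+2n)^2$, it is at most $CM^{-\chi'}$ for some $\chi'>\chi$ depending only on $n$ and $\beta$.

(b) Suppose $|G(p)|=t>0$. By (2), $|G(U)|\ge t/2$ whenever the last $\lceil C\log(C/t)\rceil$ letters of $U$ are within $ct$ of those of $p$. By (A1), this gives $E_U|G(U)|\ge\exp(-C\log^2(C/t))$. Now use (13). ■

The exponent does not involve $\lambda$, $L$ or $\kappa$. This allows us to dispense with knowing them.

**Corollary 6.** *Given $n$, $\beta$ and $x\in(-1,1)$, there is an estimate that uses no other prior information and satisfies $E|\hat\mu_M(x)-\mu(x)|=O(M^{-\chi})$ for every system of order at most $n$ that obeys (A1)–(A4) with some constants and has a controllable linearization at $x$.*

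**Proof.** A system of lower order can be padded with states $s'_{k+1}=\zeta s'_k+u_k$, using distinct $\zeta\in(0,1)$ outside the spectrum of $A$. This preserves controllability and does not change the output.

Let $\mathcal S_i$ consist of all systems of order $n$ with $L=i$ and $\lambda=1-1/i$ for which the constant signal $x$ is $1/i$-regular. These families increase with $i$. For $\sigma=i$ and $\varepsilon=1/i$, the last proof bounds the risk on $\mathcal S_i$ by $C_iM^{-\chi'}$. Use (12) with the largest $i\le M$ such that $C_i\le M^{\chi'-\chi}$. This index tends to infinity, so it eventually covers the true system, input and noise. ■

**Remark 7.** Suppose, as in Mzyk [2010], that $\vartheta\ge\varepsilon$ only on an interval $I'$ around $x$. The bound (13) is unaffected. Let $U'$ have i.i.d. letters uniform on $I'$. Changing the law of the last $k$ letters gives $E|G(U')|\le C^kE|G(U)|+C\lambda^k$ for every $k$. Hence $E|G(U')|\le C(E|G(U)|)^c$. Theorem 4, applied on $I'$, still gives a polynomial rate at a controllable point $x$. Its exponent now depends on the constants.

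## 5. NECESSITY OF CONTROLLABILITY

Fix $x\in(-1,1)$ and a pair $(A,B)$, where $A$ has spectral radius below $\lambda$. Let $\mathcal S(A,B)$ consist of all systems that satisfy (A3) and (A4) and have this linearization at $x$. For $0\le r<1-|x|$, let $\mathcal U_r$ be the set of signals with values in $[x-r,x+r]$. The minimax error is
$$R_M(r)=\inf_{\hat F}\ \sup_{\mathcal S(A,B)}\ E\sup_{p\in\mathcal U_r}|\hat F(p)-F(p)|.$$
In particular, $R_M(0)$ is the minimax error for $\mu(x)$. In this section the constants may also depend on $A,B,x,r$.

By the test of Hautus [1969], $(A,B)$ is uncontrollable if and only if $\ell A=\zeta\ell$ and $\ell B=0$ for some $\zeta\in\mathbb C$ and some complex row $\ell\ne0$. Such a $\zeta$ is called an *uncontrollable eigenvalue*.

**Theorem 8.** *Assume (A1) and (A2), and let $L$ be sufficiently large in terms of $A,B,\lambda$. The following hold for all large $M$.*

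(a) *If $(A,B)$ is controllable, then $R_M(r)\le CM^{-\chi}$ for all sufficiently small $r\ge0$. For nondegenerate white Gaussian noise, also $R_M(r)\ge cM^{-\beta/(2\beta+n+1)}$.*

(b) *If $(A,B)$ is not controllable, then for every $r\in(0,1-|x|)$,*
$$\exp(-C\sqrt{\log M})\le R_M(r)\le\exp(-c\sqrt{\log M}),$$
*even in the absence of noise. If some uncontrollable eigenvalue is real and positive, this also holds for $r=0$.*

**Proof.** We measure the input from $x$, writing $u$ for $u-x$. Let $\varphi$ be a smooth function supported in $[-1,1]$ and equal to one near zero. The constant $c_0>0$ is taken so small that all systems below satisfy (A3) and (A4).

(a) For signals in $\mathcal U_r$, all states are within $Cr$ of the equilibrium, by (2). For small $r$ these signals are therefore $\kappa$-regular throughout $\mathcal S(A,B)$, with a common $\kappa$. Theorem 5(a) gives the upper bound.

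For the lower bound take $f=As+Bu$, with the two output maps $g_0=0$ and $g_1=c_0h^\beta\varphi(|s|/h)\varphi(u/h)$. By controllability and (A1), $(s_k,u_k)$ has a bounded density. The Kullback-Leibler divergence between the two laws of the data is thus at most $CMh^{2\beta+n+1}$, while the values of $\mu(x)$ differ by $c_0h^\beta$. For $h=cM^{-1/(2\beta+n+1)}$, Pinsker's inequality bounds the total variation distance by $1/2$. The risk is then at least $c_0h^\beta/4$.

(b) The upper bound is Theorem 5(b). For the lower bound we construct a state coordinate with very small ball probabilities at its extreme value. Such probabilities also underlie the lower bound of Mas [2012].

Take $\ell$ and $\zeta$ from the Hautus test, with $\ell$ real if $\zeta$ is real. Rescale $\ell$ so that $\ell b=1$ for some real vector $b$. Put
$$Q(u)=c_0\big(1-\cos(\pi u/r)\big),\qquad q(p)=\operatorname{Re}\ell s(p).$$
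We construct $f$ and a signal $\bar p$ with letters in $\{0,r\}$ such that, for all $p$,
$$|q(p)-q(\bar p)|\ge\sum_{i\ge1}\omega_i\,|Q(p_i)-Q(\bar p_i)|,\tag{14}$$
where $\omega_i\ge0$ and $\max(\omega_i,\omega_{i+1})\ge c\zeta_0^i$ for some $\zeta_0\in(0,1)$.

*Case $\zeta\ne0$.* Let $f=As+Bu+bQ(u)$. Then $q(p)=\sum_i\operatorname{Re}(\zeta^{i-1})Q(p_i)$. Set $\bar p_i=0$ if $\operatorname{Re}\zeta^{i-1}\ge0$, and $\bar p_i=r$ otherwise. This choice minimizes each term, so (14) holds with $\omega_i=|\operatorname{Re}\zeta^{i-1}|$. The condition on the weights holds with $\zeta_0=|\zeta|$. This is clear for real $\zeta$. For $\zeta=|\zeta|e^{\mathrm i\psi}$ not real, it follows from $|\cos j\psi|+|\cos(j+1)\psi|\ge|\sin\psi|$.

If $\zeta>0$, then $\bar p$ is the constant signal at the operating point, whatever positive $r$ is used in $Q$. This covers the statement about $R_M(0)$.

*Case $\zeta=0$.* Let $f=As+Bu+bQ(u)(2+\tanh\ell s)$, let $\bar p=\cdots rrr$, and put $\bar q=q(\bar p)$. Here $q(pu)=Q(u)(2+\tanh q(p))$, so all values of $q$ lie in $[0,\bar q]$. With $\zeta_0=2c_0/\cosh^2\bar q$ we get
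$$\bar q-q(pu)\ge\zeta_0\big(\bar q-q(p)\big)+Q(r)-Q(u).$$
Iteration gives (14) with $\omega_i=\zeta_0^{i-1}$.

In both cases the linearization at the operating point is $(A,B)$, because $Q(0)=Q'(0)=0$.

The extrema of $Q$ are nondegenerate, so (A1) gives $P(|Q(u_k)-Q(\bar p_i)|\le t)\le C\sqrt t$. For small $h$, at least $c\log(1/h)$ of the weights exceed $\sqrt h$. By (14) and independence,
$$P\big(|q(U)-q(\bar p)|\le h\big)\le(Ch^{1/4})^{c\log(1/h)}\le\exp\big(-c\log^2(1/h)\big).$$
Choose $h=\exp(-C\sqrt{\log M})$ so that this is at most $1/(2M)$. Consider the output maps
$$g_0=0,\qquad g_1(s,u)=c_0h^\beta\,\varphi\Big(\frac{\operatorname{Re}\ell s-q(\bar p)}{h}\Big).$$
Under the same input and noise, the two systems produce identical records with probability at least $1/2$. Their responses to $\bar p$ differ by $c_0h^\beta$. Every estimate therefore has risk at least $c_0h^\beta/4$ for one of them. ■

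## 6. BLOCK-ORIENTED STRUCTURES

### 6.1 Cascades of any length

A cascade of stable rational filters and static nonlinearities with derivatives in $C^{\beta-1}$ satisfies (A3) and (A4). Its linearization is the series connection of the filters and the local slopes. With each filter realized minimally, the Hautus test shows that this connection is controllable when no slope in front of a dynamic block vanishes and no zero of a filter equals a pole of a later one. At every such operating point Corollary 6 applies, and neither the number nor the order of the blocks has to be known.

### 6.2 A Wiener-Hammerstein example

The system simulated in Mzyk [2010] has the nonlinearity $\mu(x)=x+0.2\sin2\pi x$ between two filters $0.5z/(z-0.5)$. Here
$$A=\begin{pmatrix}1/2&0\\ \mu'(x)/4&1/2\end{pmatrix},\qquad B=\begin{pmatrix}1/2\\ \mu'(x)/4\end{pmatrix},\qquad\det[B,AB]=\frac{\mu'(x)}{16}.$$
Assumption (A3) holds for every $\beta$. So at all points of $(-1,1)$ except the four zeros of $\mu'$, any exponent below $1/2$ is attainable without using the sandwich structure. We make no claim about the Wiener-Hammerstein subclass at those four points, since Theorem 8(b) concerns a larger class.

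### 6.3 Hammerstein-Wiener systems

For $n=1$, $A=\zeta>0$ and $B=0$, the two systems in the proof of Theorem 8(b) are Hammerstein-Wiener cascades with a first-order filter. For this structure, the static characteristic at an extremum of the input nonlinearity therefore admits no uniform polynomial rate in general, even when the first two blocks are known. The hidden signal in this example is $\sum_i\zeta^{i-1}Q(u_{k-i}-x)$, a smooth version of the weighted distance by which Mzyk's estimate selects its data.

## 7. CONCLUSIONS

For smooth, exponentially forgetting systems of finite order, the Kalman rank condition decides whether random excitation reveals the behaviour near an operating point at a polynomial rate. Observability and the block structure play no part in this criterion, and the attainable exponent (1) does not depend on the forgetting rate.

Three questions remain open. In the controllable case the optimal exponent is only located between $\chi$ and $\beta/(2\beta+n+1)$. For the single value $\mu(x)$, we have not settled the case in which uncontrollable eigenvalues exist but none is positive. Finally, (12) is an exhaustive search, and a fast algorithm is lacking. By Theorem 4, any algorithm that returns a controllable model satisfying (A3) and (A4), with polynomially small mean error, would also estimate the static characteristic at a polynomial rate.
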